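# Reduced Order Internal Models in Nonlinear Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear controller that regulates a class of plants needs at least as many states as the dimension of the linear span of their steady-state inputs. We show that for nonlinear controllers the relevant quantity is the dimension $\delta$ of the set of these inputs itself. We consider trigonometric references and analytically parametrized classes of stable, square, strictly proper finite-dimensional linear plants with no zeros at the reference frequencies. Every locally Lipschitz controller achieving global asymptotic tracking has order at least $\delta$, and a smooth controller of order $\delta$ exists if the class has at least two effective parameters. One more state provides in addition a locally stable steady state for each plant, and for $C^1$ controllers this state cannot always be saved. For a five tank process the least order is four, whereas a linear controller needs at least seven states.

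## 1. Introduction

Exact tracking by error feedback requires the controller to generate on its own the input that keeps the error at zero. If the plant is uncertain, then so is this input. The internal model principle [3, 6] turns this observation into a count: a linear controller that tolerates all small perturbations of a plant with $p$ outputs contains $p$ copies of each frequency of the reference. Fewer copies may suffice for a restricted class $\mathcal O$ of perturbations [9, 13]. Let

$$y_{\rm ref}(t)=\sum_{k=1}^q a_ke^{i\omega_kt}\tag{1}$$

be a real signal with distinct $\omega_k\in\mathbb R$ and nonzero $a_k\in\mathbb C^p$. For square plants that are invertible at $i\omega_k$, Laakkonen and Paunonen [9] showed that a linear controller stabilizing and regulating all of $\mathcal O$ contains at least

$$\sigma_k=\dim\operatorname{span}\{P(i\omega_k)^{-1}a_k\mid P\in\mathcal O\}\tag{2}$$

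copies of the frequency $\omega_k$. Its order is therefore at least $\sum_k\sigma_k$.

In this paper we ask whether this bound is a property of the class or only of linear controllers. The question arises because (2) measures a linear span. With one uncertain parameter the vectors $P(i\omega_k)^{-1}a_k$ form a curve, but the curve may span $\mathbb C^p$, and then (2) allows no reduction at all.

We study stable, square, strictly proper plants whose values at $i\omega_k$ are invertible and depend analytically on finitely many parameters. Let $\mathcal S$ be the set of their steady-state inputs, taken over all phases of the reference. Then $\sum_k\sigma_k=\dim\operatorname{span}\mathcal S$, while $\mathcal S$ itself has dimension

$$\delta=m+\rho .$$

Here $\rho$ is the number of rationally independent frequencies in (1), and $m$, the number of *effective parameters*, is at most the number of uncertain parameters.

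In the first part of the paper we characterize the least order. Every locally Lipschitz controller that achieves tracking from all initial states has order at least $\delta$. If $m\ge2$, a smooth controller attains this bound. If each closed loop must also have a locally stable steady state, then $\max\{\delta+1,\rho+2\}$ states suffice, and there are classes for which $C^1$ controllers need $\delta+1$. For a given number of parameters, these orders stay bounded as outputs and harmonics are added.

In the second part we construct the controllers. The general design searches through a list of local regulators. It reaches the order $\delta$ by giving each state two tasks: the search variable also represents one plant parameter, and the other states also recover the phase of the reference. Under additional assumptions we give a simpler design that needs no search and is globally exponentially stable. In the final part we apply the results to the five tank process of [9].

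Nonlinear internal models have a long history. Their necessity was derived from limit sets by Byrnes and Isidori [2], and our lower bound starts from the same idea. It is a quantitative counterpart of the result of Bin, Astolfi and Marconi [1] that unstructured nonlinear perturbations can rule out all smooth finite-dimensional regulators. Marconi, Praly and Isidori [10] obtained semiglobal regulation of minimum-phase systems with a continuous internal model of roughly twice the dimension of the dynamics to be reproduced. Natarajan and Weiss [12] constructed controllers for local regulation of a given stable nonlinear single-input plant, and these have minimal order under detectability assumptions. Minimal linear and adaptive internal models for time-varying systems appear in [15, 16]. Searching with one monotone state is due to Mårtensson [11]. In contrast to these works, we obtain matching bounds for global regulation of a whole class of plants, with no minimum-phase or gain-sign assumption.

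## 2. The Regulation Problem for Nonlinear Controllers

We begin with the notation. Let $\nu_1,\dots,\nu_\rho$ be a basis of the additive group generated by the $\omega_k$. Then $\omega_k=\ell_k\cdot\nu$, where the vectors $\ell_k$ generate $\mathbb Z^\rho$. Put $\mathbb T=(\mathbb R/2\pi\mathbb Z)^\rho$, which is a point if $\rho=0$. Let $\mathcal U$ be the space of functions

$$W:\mathbb T\to\mathbb R^p,\qquad W(\varphi)=\sum_{k=1}^qW_ke^{i\ell_k\cdot\varphi},$$

with the $L^2$ norm, and let $Y\in\mathcal U$ have the coefficients $a_k$. We use two elementary facts. The shifts $\tau_\psi W=W(\cdot+\psi)$ define a free action of $\mathbb T$ on $\mathcal U^\circ=\{W\mid W_k\ne0\text{ for all }k\}$. Also, if $W(\nu t)$ vanishes on a time interval, then $W=0$.

### 2.1. The Class $\mathcal O$

The class $\mathcal O=\{P_\theta\mid\theta\in\Theta\}$ is assumed to satisfy the following conditions.

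- Each plant is a real finite-dimensional system $\dot x=Ax+Bu$, $y=Cx$, with $p$ inputs, $p$ outputs and a Hurwitz matrix $A$. Its order may depend on $\theta$.
- The transfer functions $P_\theta$ are invertible at the points $i\omega_k$.
- $\Theta$ is a second countable real analytic manifold, and the maps $\theta\mapsto P_\theta(i\omega_k)$ are real analytic.

The set $\Theta$ need not be compact or connected. Let $U_\theta\in\mathcal U^\circ$ have the coefficients $U_{\theta,k}=P_\theta(i\omega_k)^{-1}a_k$, and define

$$\Phi(\theta,\varphi)=\tau_\varphi U_\theta,\qquad \mathcal S=\Phi(\Theta\times\mathbb T),\qquad \delta=\max\operatorname{rank}D\Phi,\qquad m=\delta-\rho .$$

Then $0\le m\le\dim\Theta$. The steady state of the plant under the input $U_\theta$ is

$$X(\varphi)=\sum_k(i\omega_k-A)^{-1}BU_{\theta,k}e^{i\ell_k\cdot\varphi},\qquad CX=Y.$$

### 2.2. Regulation of the Class $\mathcal O$

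A controller of order $n$ is a system

$$\dot z=f(z,e),\qquad u=h(z),\qquad z\in\mathbb R^n,\tag{3}$$

with locally Lipschitz $f$ and $h$. It measures only the error $e=Cx-Y(\varphi(t))$, where $\varphi(t)=\varphi_0+\nu t$. It has no external clock, and the phase $\varphi_0\in\mathbb T$ is unknown.

**The Regulation Problem.** *Find one controller (3) such that (a), or both (a) and (b), hold for every plant in $\mathcal O$ and every $\varphi_0$.*

*(a) Every closed-loop solution exists and is bounded on $[0,\infty)$, and $e(t)\to0$.*

*(b) There is a solution $\Xi(\varphi(t))$, with $\Xi$ continuous on $\mathbb T$, along which $e\equiv0$. For some $M,c>0$, every solution starting at a sufficiently small distance $\varepsilon$ from it stays within $M\varepsilon$ of it and satisfies $|e(t)|\le M\varepsilon\exp(-ct)$.*

A controller satisfying (a) is said to *regulate* $\mathcal O$. Condition (b) does not require all solutions to approach the same steady state.

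## 3. Characterization of the Least Order

Our main result is the following.

**Theorem 3.1.** *Let $\mathcal O$ be as in Section 2.1.*

1. *Every controller regulating $\mathcal O$ has order at least $\delta$. This remains true if $h$ may depend on $e$.*
2. *If $m\ge2$, there is a $C^\infty$ controller of order $\delta$ that regulates $\mathcal O$.*
3. *There is a $C^\infty$ controller of order $\max\{\delta+1,\rho+2\}$ that satisfies (a) and (b).*

*Proof.* Parts 2 and 3 are proved in Section 4.1. For part 1, let a controller of order $n$ with output $u=h(z,e)$ regulate $\mathcal O$. Fix $W=\tau_\varphi U_\theta\in\mathcal S$ and take any closed-loop solution with the plant $P_\theta$. By Kronecker's theorem there are $t_j\to\infty$ with $\varphi(t_j)\to\varphi$. A subsequence of the translates by $t_j$ converges to a bounded solution on $\mathbb R$ with $e\equiv0$. Along it,

$$\dot z=f(z,0),\qquad h(z(t),0)=W(\nu t)+\tilde u(t),\tag{4}$$

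where $\tilde u$ and $\tilde x=x-X(\varphi+\nu t)$ satisfy $\dot{\tilde x}=A\tilde x+B\tilde u$ and $C\tilde x=0$. Put

$$Q(s)=\det\begin{bmatrix}sI-A&-B\\C&0\end{bmatrix}=\det(sI-A)\det P_\theta(s).$$

Multiplication by the adjugate matrix gives $Q(d/dt)\tilde u=0$ in the sense of distributions. Since $\tilde u$ is bounded and $Q(i\omega_k)\ne0$, the function $\tilde u$ is a trigonometric polynomial containing none of the frequencies $\omega_k$.

Let $\mathcal S_N$ consist of those $W\in\mathcal S$ that admit a representation (4) with $\sup|z|\le N$ in which $\tilde u$ has at most $N$ frequencies, each of modulus at most $N$ and at distance at least $1/N$ from every $\omega_k$. We have shown that $\mathcal S=\bigcup_N\mathcal S_N$.

Take $W,W'\in\mathcal S_N$ with representations $(z,\tilde u)$ and $(z',\tilde u')$. Let $S_\Delta$ be the time shift by $\Delta=\pi/(N+\max_k|\omega_k|)$. Consider the operator

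$$\prod_\omega\left(S_\Delta-e^{i\omega\Delta}\right),$$

where $\omega$ runs over the frequencies of $\tilde u$ and $\tilde u'$. It annihilates $\tilde u-\tilde u'$ and has norm at most $4^N$ from $C[0,1+2N\Delta]$ to $C[0,1]$. Each of its factors multiplies $W_k-W_k'$ by a number of modulus at least $2\sin(\Delta/(2N))$. Equivalence of norms on $\mathcal U$ and Gronwall's inequality now give

$$\|W-W'\|\le M_N\max_{0\le t\le1+2N\Delta}|h(z(t),0)-h(z'(t),0)|\le M_N'|z(0)-z'(0)|.$$

Thus $\mathcal S_N$ is a Lipschitz image of a subset of $\mathbb R^n$, and $\mathcal S$ has Hausdorff dimension at most $n$. By the rank theorem $\mathcal S$ contains a submanifold of dimension $\delta$, so $n\ge\delta$. $\square$

**Corollary 3.2.** *If $m\ge2$, the least order of a controller regulating $\mathcal O$ is $\delta$. In all cases it is at most $\max\{\dim\Theta,2\}+\rho$.*

**Remark 3.3.** For a linear controller with $f(z,0)=Fz$ and $h(z,0)=Hz$, equation (4) gives $U_{\theta,k}\in H\ker(i\omega_k-F)$. This recovers the bound $n\ge\sum_k\sigma_k$ of [9] under (a). The span of $\mathcal S$ is shift invariant and hence splits by frequency, so $\sum_k\sigma_k=\dim\operatorname{span}\mathcal S$. If $\mathcal S$ has interior points in $\mathcal U$, as it does for unrestricted perturbations, then $\delta=pq$ and the classical $p$-copy count binds nonlinear controllers as well.

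The next theorem shows that the extra state in part 3 can be necessary.

**Theorem 3.4.** *Let $m\ge1$, and let the reference be a constant unit vector $a\in\mathbb R^{m+2}$. Let $\Theta$ be the unit sphere of $a^\perp$, and consider the plants*

$$\dot x=-x+(I+\theta a^T)u,\qquad y=x.$$

*Then $\delta=m$. The least order for (a) and (b) is $m+1$ among $C^1$ controllers and $m+2$ among linear controllers.*

*Proof.* We have $U_\theta=a-\theta$, so $\delta=m$ and $\sigma_1=m+2$. The linear controller $\dot u=-e$ gives the stable characteristic polynomial $(s^2+s+1)^{m+2}$. By Theorem 3.1 and Remark 3.3, it remains to exclude a $C^1$ controller of order $m$.

Suppose that one exists, and let $z_\theta$ be the controller state at the equilibrium in (b). It satisfies $h(z_\theta)=a-\theta$ and belongs to the closed set

$$Z=\{z\in\mathbb R^m\mid f(z,0)=0,\ a-h(z)\in\Theta\}.$$

Consider the points of $Z$ that are not density points of $Z$ or at which $\operatorname{rank}Dh<m$. By the Lebesgue density theorem and the area formula [5], their image under $h$ has $m$-dimensional measure zero. We can therefore fix $\theta$ such that $z_\theta$ is a density point and $J=Dh(z_\theta)$ is injective.

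The functions $f(\cdot,0)$, $a^Th$ and $|a-h|^2$ are constant on $Z$, so their derivatives vanish at $z_\theta$. In particular, $J$ maps $\mathbb R^m$ onto $T_\theta\Theta$. With $F_e=\partial_ef(z_\theta,0)$, the linearized closed loop is

$$\dot{\tilde x}=-\tilde x+J\tilde z,\qquad\dot{\tilde z}=F_e\tilde x,\qquad e=\tilde x .$$

The error estimate in (b) passes to this system by differentiation with respect to the initial state. A nonzero $\tilde z\in\ker F_eJ$ would give the constant solution $(J\tilde z,\tilde z)$ with nonzero error. Hence $F_eJ$ is invertible.

It follows that the map $g:\Theta\to\mathbb R^m$, $g(\theta')=f(z_\theta,\theta'-\theta)$, has a regular zero at $\theta$. A $C^1$ map from a closed $m$-manifold to $\mathbb R^m$ takes each regular value an even number of times [7]. Thus $g$ has another zero $\theta'$. For the plant $P_{\theta'}$, the point $(x,z)=(a-\theta+\theta',z_\theta)$ is an equilibrium with error $\theta'-\theta\ne0$. This contradicts (a). $\square$

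## 4. Construction of the Controllers

We first give a design that applies to every class in Section 2.1. Section 4.2 contains a simpler design for classes in which a few harmonics of the steady-state input determine the rest.

### 4.1. Design for a General Class

A *covering family of dimension $d$* is a countable set $\mathcal V$ of smooth maps $V:\mathbb R\times\mathbb R^d\to\mathcal U$ with the following property. For each $\theta$ there are $V\in\mathcal V$, $\eta^*\in\mathbb R$, $\xi^*\in\mathbb R^d$ and $\psi\in\mathbb T$ such that

$$U_\theta=\tau_\psi V(\eta^*,\xi^*),\qquad|\xi^*|<1,\tag{5}$$

and the $d+\rho$ columns of $J(\varphi)=\partial_{(\xi,\varphi)}V(\eta^*,\xi^*)(\varphi)$ are linearly independent in $\mathcal U$.

A *program* of length $T_1$ is a pair of smooth functions $b_1$ and $b_2$, compactly supported in $(0,T_1)$, with values in $\mathbb R^p$ and $\mathbb R^{d+\rho}$, respectively. We denote by $\mathcal G$ the set of real $(d+\rho)\times p$ trigonometric polynomials on $\mathbb T$ with rational sine and cosine coefficients. We fix a smooth nondecreasing function $\beta$ with $\beta=0$ on $(-\infty,1/4]$, $\beta=1$ on $[3/4,\infty)$ and $\int_0^1\beta=1/2$.

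**Theorem 4.1.** *Let $\mathcal V$ be a covering family of dimension $d\ge1$. The following steps define a $C^\infty$ controller with state $(z,\lambda)\in\mathbb R^{d+\rho}\times\mathbb R$ that satisfies (a). If no $V\in\mathcal V$ depends on its first argument, the controller also satisfies (b).*

1. *Fix a diffeomorphism $\iota$ of $\mathbb R^d\times\mathbb T$ onto an open subset of $\mathbb R^{d+\rho}$, for example by using polar coordinates $\rho$ times. Fix $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi=1$ on the unit ball. In the coordinates $z=\iota(\xi,\hat\varphi)$, define a vector field, a matrix of vector fields and an output map by*
$$F=\chi(\xi)(0,\nu),\qquad F_K=\chi(\xi)K(\hat\varphi),\qquad H_V(\eta,z)=\chi(\xi)V(\eta,\xi)(\hat\varphi),$$
*and extend them by zero to all $z$.*

2. *A trial consists of $V\in\mathcal V$, $K\in\mathcal G$, $\eta_0\in\mathbb Q$, an integer $T_2\ge1$ and a program from Lemma 4.4. Arrange the trials in a sequence in which each occurs infinitely often.*

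3. *Assign consecutive intervals of the half-line $\lambda\ge0$ to the trials. Divide the interval of the $j$th trial into the following stages, where $\lambda$ is measured from the start of the stage and $R_j$ is the supremum of the output map's norm over the earlier trials, with $R_1=0$:*
$$\begin{array}{llll}
\text{stage}&\text{length}&\dot z&u\\ \hline
\text{rest}&j+R_j&-j\beta'(\lambda)(1+|z|^2)z&0\\
\text{acquisition}&T_1&(b_1(\lambda)^Te)z+b_2(\lambda)&0\\
\text{coasting}&T_2&\beta(\lambda)F&\beta(\lambda)H_V(\eta_0,z)\\
\text{switch-on}&1&F-\beta(\lambda)F_Ke&H_V(\eta_0,z)\\
\text{test}&3&F-F_Ke&H_V(\eta_0+\beta(\lambda-1),z)\\
\text{switch-off}&1&(1-\beta(\lambda))(F-F_Ke)&(1-\beta(\lambda))H_V(\eta_0+1,z)
\end{array}$$
*Before the first trial put $\dot z=0$ and $u=0$.*

4. *Put $\dot\lambda=1$ outside the test stages. In a test stage put*
$$\dot\lambda=1-\alpha(\lambda)+\alpha(\lambda)|e|^2,\qquad\alpha(\lambda)=\beta(\lambda)\beta(3-\lambda).$$

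The variable $\lambda$ normally acts as a clock. In a test stage it is driven by the error and increases the parameter estimate $\eta=\eta_0+\beta(\lambda-1)$. In a suitable trial this estimate cannot pass $\eta^*$, and the search stops.

We prepare the proof with three lemmas. Lemma 4.2 provides covering families, Lemma 4.3 provides the gain $K$, and Lemma 4.4 shows that the phase can be recovered without additional states.

**Lemma 4.2.** *If $m\ge2$, there is a covering family of dimension $m-1$. If $m\ge1$, there is a covering family of dimension $m$ whose members do not depend on their first argument.*

*Proof.* The action of $\mathbb T$ is free, so $\mathcal Q=\mathcal U^\circ/\mathbb T$ is a smooth manifold and the projection has local smooth sections. The map $\theta\mapsto[U_\theta]\in\mathcal Q$ has rank $\operatorname{rank}D\Phi-\rho\le m$. We show by induction on $\dim\Theta$ that its image is covered by countably many submanifolds of dimension at most $m$.

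This is clear if $\dim\Theta=0$. Otherwise we may assume that $\Theta$ is a coordinate ball. Let $g$ be a minor of $D\Phi(\cdot,0)$ of the largest size among those not identically zero. The rank is constant on $\{g\ne0\}$, and the rank theorem applies there. Since $g$ is analytic, its zeros lie in the countably many analytic hypersurfaces

$$\{\partial^\kappa g=0,\ \nabla\partial^\kappa g\ne0\},$$

where $\kappa$ is a multi-index. The induction hypothesis applies to these.

Each of the resulting submanifolds is locally contained in one of dimension exactly $m$. Using local sections, we obtain countably many smooth maps $\mathbb R^m\to\mathcal U^\circ$ whose projections to $\mathcal Q$ are immersions, such that the projected images of the open unit ball cover all $[U_\theta]$. For each such map, the $m$ partial derivatives and the $\rho$ orbit directions are linearly independent. Writing its argument as $(\eta,\xi)$ gives the first family, and writing it as $\xi$ gives the second. $\square$

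For a fixed plant and data (5), we use the deviations

$$\tilde x=x-X(\varphi),\qquad w=(\xi-\xi^*,\ \hat\varphi-\varphi-\psi).$$

Note that $e=C\tilde x$. The next proof is a standard averaging argument [8, Chapter 10].

**Lemma 4.3.** *There are $K\in\mathcal G$, constants $M,c>0$ and a smooth function $L(\varphi,\tilde x,w)$ with $M^{-1}|(\tilde x,w)|^2\le L\le M|(\tilde x,w)|^2$ such that the following holds. If $\dot z=F-F_Ke$ and $u=H_V(\eta,z)$, then*

$$\dot L\le-cL+M|\eta-\eta^*|^2\qquad\text{whenever }L\le c\text{ and }|\eta-\eta^*|\le1.\tag{6}$$

*The last term can be omitted if $V$ does not depend on $\eta$.*

*Proof.* We evaluate all trigonometric matrices at $\varphi+\psi$. For small $w$,

$$\dot{\tilde x}=A\tilde x+BJw+O(|w|^2+|\eta-\eta^*|),\qquad\dot w=-KC\tilde x+O(|w||\tilde x|).\tag{7}$$

Let $\Pi$ have the Fourier coefficients $(i\omega_k-A)^{-1}BJ_k$, so that $\dot\Pi=A\Pi+BJ$. The matrix $E=C\Pi$ has the coefficients $P_\theta(i\omega_k)J_k$. Its columns are therefore linearly independent, and the mean of $E^TE$ is positive definite.

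Choose $K_0\in\mathcal G$ so close to $E^T$ that the mean $\Gamma$ of $K_0E$ satisfies $\Gamma+\Gamma^T>0$. Since $\ell\cdot\nu\ne0$ for nonzero $\ell\in\mathbb Z^\rho$, there is a trigonometric polynomial $S$ with $\dot S=K_0E-\Gamma$. Put

$$K=\epsilon K_0,\qquad\zeta=\tilde x-\Pi w,\qquad v=(I+\epsilon S)w.$$

For small $\epsilon$ the linear part of (7) becomes

$$\dot\zeta=A\zeta+O(\epsilon|\zeta|+\epsilon|v|),\qquad\dot v=-\epsilon\Gamma v+O(\epsilon|\zeta|+\epsilon^2|v|).\tag{8}$$

Let $L$ be the sum of the quadratic Lyapunov functions of $A$ and $-\Gamma$ whose derivatives are $-|\zeta|^2$ and $-|v|^2$, respectively. Along (8),

$$\dot L\le-|\zeta|^2-\epsilon|v|^2+O(\epsilon|\zeta|^2+\epsilon|\zeta||v|+\epsilon^2|v|^2)\le-\tfrac12(|\zeta|^2+\epsilon|v|^2)\tag{9}$$

if $\epsilon>0$ is small enough. Fix such a rational $\epsilon$. The remainders in (7) add $O(L^{3/2}+L^{1/2}|\eta-\eta^*|)$ to $\dot L$, and Young's inequality gives (6). If $V$ does not depend on $\eta$, the terms containing $\eta$ are absent. $\square$

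The following lemma is related to the approximation of input-output maps by bilinear systems [14]. Here the state dimension is fixed in advance.

**Lemma 4.4.** *There is a countable set of programs with the following property. For every continuous $g:\mathbb T\to\mathbb R^{d+\rho}$ and every $\varepsilon>0$, the set contains a program such that the solution of*

$$\dot z=(b_1(t)^Te(t))z+b_2(t),\qquad z(0)=0,\qquad e(t)=-Y(\varphi+\nu(t-T_1)),$$

*satisfies $|z(T_1)-g(\varphi)|<\varepsilon$ for all $\varphi\in\mathbb T$.*

*Proof.* Put $W=-\tau_\varphi Y$. This element determines $\varphi$, and $e(t)=W(\nu(t-T_1))$. Let $\mathcal M$ be the rational span of a basis of the dual space of $\mathcal U$. The functions $\varphi\mapsto\exp\mu(W)$ with $\mu\in\mathcal M$ include $1$, are closed under multiplication and separate points. By the Stone–Weierstrass theorem, the countably many sums

$$\sum_{l=1}^Nc_l\exp\mu_l(W),\qquad c_l\in\mathbb Q^{d+\rho},\quad\mu_l\in\mathcal M,\tag{10}$$

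are dense in $C(\mathbb T,\mathbb R^{d+\rho})$. We realize each of them exactly by a program of length $T_1=2N$.

On $(2l-2,2l-1)$ take $b_1=0$ and $\int b_2=c_l$. On $(2l-1,2l)$ take $b_2=0$ and choose $b_1$ so that

$$\int_{2l-1}^{2l}b_1(t)^TW(\nu(t-T_1))\,dt=(\mu_l-\mu_{l+1})(W)\qquad\text{for all }W\in\mathcal U,$$

where $\mu_{N+1}=0$. Every linear functional on $\mathcal U$ has such a representation with $b_1$ smooth and compactly supported in the interval. Otherwise some nonzero $W$ would vanish there.

The first interval adds $c_l$ to $z$, and the second multiplies $z$ by $\exp((\mu_l-\mu_{l+1})(W))$. The exponents telescope, so $z(T_1)$ equals (10). $\square$

*Proof of Theorem 4.1.* The formulas of adjacent stages agree near their common end point, so the controller is smooth. Fix a plant and a closed-loop solution. The variable $\lambda$ is nondecreasing and spends at least one time unit in each completed trial. While $\lambda$ is bounded, so are $u$, $x$ and $e$, and $z^T\dot z$ is at most a constant times $1+|z|^2$. Hence the solution exists for all $t\ge0$.

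Suppose first that $\lambda$ is bounded. Its limit must be a point of a test stage at which $\alpha=1$. Eventually $\dot\lambda\ge|e|^2/2$, so $e\in L^2$. Since $\dot e$ is bounded, $e(t)\to0$. The state $z$ is bounded because $F$ and $F_K$ have compact support. Thus (a) follows once we exclude $\lambda\to\infty$.

Assume that $\lambda\to\infty$. Take the data (5) of the plant and the gain $K$ from Lemma 4.3. Choose $\eta_0\in\mathbb Q$ such that $r_0=\eta^*-\eta_0\in(0,1)$ is small. We claim that the program and $T_2$ can be chosen so that every sufficiently late occurrence of this trial enters its test stage with

$$L\le M_1r_0^2,\tag{11}$$

where $M_1$ does not depend on $r_0$.

At the end of the $j$th rest stage we have

$$|z|^2\le\frac1{\exp(2j)-1},\qquad|x|\le M_0(|x(0)|+R_j)\exp(-c_0(j+R_j)),$$

with $M_0,c_0>0$ depending only on the plant. Both bounds tend to zero as $j\to\infty$. Apply Lemma 4.4 to $g(\varphi)=\iota(\xi^*,\varphi+\psi+\nu/2)$. For a sufficiently accurate program and all large $j$, continuous dependence on the initial state shows that acquisition ends with $(\xi,\hat\varphi)$ within $r_0$ of $(\xi^*,\varphi+\psi+\nu/2)$. Here $\varphi$ is the current phase.

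During coasting $\xi$ is constant, while $\hat\varphi-\varphi$ decreases by $\nu/2$ in the first time unit and is then constant. After that unit, $|w|\le r_0$ and $|u-U_\theta(\varphi)|=O(r_0)$, and $|\tilde x|$ is bounded independently of $T_2$ and of large $j$. Since $A$ is Hurwitz, a large $T_2$ gives $|\tilde x|=O(r_0)$ at the end of coasting. During switch-on, (7) holds with $K$ replaced by $\beta K$. Gronwall's inequality on this unit interval proves (11).

In the test stage put $r=\eta^*-\eta$. Since $\alpha=1$ wherever $\beta'(\lambda-1)\ne0$, there is a constant $M_2$ such that

$$0\ge\dot r=-\beta'(\lambda-1)|e|^2\ge-M_2L.$$

Let $\Lambda=\max\{M_1,2M/c\}$, which does not depend on $r_0$. We may assume that $r_0$ was chosen with $\Lambda r_0^2<c$ and $2M_2\Lambda^2r_0<M$. The solution enters the stage in the region

$$0<r\le r_0,\qquad L\le\Lambda r^2 .$$

In this region $\dot r\ge-M_2\Lambda r^2$, so $r$ cannot reach zero in finite time. On the boundary $L=\Lambda r^2$, inequality (6) gives

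$$\frac d{dt}(L-\Lambda r^2)\le-Mr^2+2M_2\Lambda^2r^3<0.$$

The solution therefore stays in the region throughout the stage. In particular $\eta<\eta^*<\eta_0+1$, so $\lambda$ never reaches the point $2$ of the stage. This contradicts $\lambda\to\infty$ and proves (a).

For (b), suppose that $V$ does not depend on $\eta$. Let $\lambda^*$ be the midpoint of a test stage that uses $V$ and $K$. Then

$$\Xi(\varphi)=\big(X(\varphi),\ \iota(\xi^*,\varphi+\psi),\ \lambda^*\big)$$

defines a solution with zero error. Near it, $\dot L\le-cL$ and $\dot\lambda=|e|^2=O(L)$. From a small initial distance $\varepsilon$, the function $L$ thus decays exponentially and $\lambda$ moves by $O(\varepsilon^2)$ in total. This is (b). $\square$

*Proof of parts 2 and 3 of Theorem 3.1.* The controller of Theorem 4.1 has order $d+\rho+1$. The two families of Lemma 4.2 give part 2 and the case $m\ge1$ of part 3. If $m=0$, we enlarge the class to $\{\kappa P_\theta\mid\kappa>0,\ \theta\in\Theta\}$. Scaling changes $\|U_\theta\|$ and shifts do not, so the larger class has exactly one effective parameter. Its controller has order $\rho+2$. $\square$

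### 4.2. Design with a Static Nonlinearity

The search can be avoided if some harmonics of the steady-state input determine the others. We then use a low-gain linear internal model, as in [3, 9], for those harmonics only.

Let $\Theta_0\subset\Theta$ be a compact set on which $(A,B,C)$ has fixed dimensions and is continuous. Let $I\subset\{1,\dots,q\}$ index a set of frequencies symmetric about zero, and let $W_I$ be the part of $W\in\mathcal U$ with these frequencies. Put

$$\mathcal K_k=\operatorname{span}\{U_{\theta,k}\mid\theta\in\Theta_0\},\qquad\mathcal Z=\{Z\in\mathcal U\mid Z=Z_I,\ Z_k\in\mathcal K_k\text{ for }k\in I\}.$$

**Theorem 4.5.** *Assume the following.*

1. *There is $M$ such that $\|W-W'\|\le M\|W_I-W_I'\|$ for all $W,W'\in\Phi(\Theta_0\times\mathbb T)$.*
2. *There are linear maps $D_k:\mathbb C^p\to\mathcal K_k$, $k\in I$, conjugate at opposite frequencies, such that $-D_kP_\theta(i\omega_k)|_{\mathcal K_k}$ is Hurwitz for all $\theta\in\Theta_0$.*

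*Then there is a globally Lipschitz map $\Psi:\mathcal Z\to\mathcal U$ such that, for all small $\epsilon>0$, the controller*

$$\dot Z_k=i\omega_kZ_k-\epsilon D_ke\quad(k\in I),\qquad u=\big(Z+\Psi(Z)\big)(0),$$

*gives every plant $P_\theta$ with $\theta\in\Theta_0$ a globally exponentially stable solution with zero error. Its order is $\sum_{k\in I}\dim\mathcal K_k$.*

*Proof.* By assumption 1, the map $W_I\mapsto W-W_I$, where $W\in\Phi(\Theta_0\times\mathbb T)$, is well defined and Lipschitz. It commutes with shifts. Extend it coordinatewise to a Lipschitz map $\Psi_0$ from $\mathcal Z$ to $\{W\mid W_I=0\}$. Let $\Psi(Z)$ be the mean of $\tau_{-\psi}\Psi_0(\tau_\psi Z)$ over $\psi\in\mathbb T$. Then $\Psi$ is a Lipschitz extension that commutes with shifts.

Put $\bar Z=\tau_{-\varphi}Z$, $w=\bar Z-(U_\theta)_I$ and $\widetilde W=\bar Z+\Psi(\bar Z)-U_\theta$. Then

$$u=(U_\theta+\widetilde W)(\varphi),\qquad\widetilde W_I=w,\qquad\dot w_k=-\epsilon e^{-i\ell_k\cdot\varphi}D_ke .$$

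The Lipschitz property gives $\|\widetilde W\|=O(|w|)$ and, almost everywhere, $\|d\widetilde W/dt\|=O(|\dot w|)$. Define

$$\zeta=x-X(\varphi)-\sum_{l=1}^q(i\omega_l-A)^{-1}B\widetilde W_le^{i\ell_l\cdot\varphi},\qquad v_k=w_k+\epsilon\sum_{l\ne k}\frac{e^{i(\ell_l-\ell_k)\cdot\varphi}}{i(\omega_l-\omega_k)}D_kP_\theta(i\omega_l)\widetilde W_l .$$

We have $e=C\zeta+\sum_lP_\theta(i\omega_l)\widetilde W_le^{i\ell_l\cdot\varphi}$ and $|v-w|=O(\epsilon|w|)$. In $\dot v_k$, the derivatives of the exponentials cancel the terms of $\dot w_k$ with $l\ne k$. Hence $(\zeta,v)$ satisfies (8) with $\Gamma=\bigoplus_{k\in I}D_kP_\theta(i\omega_k)|_{\mathcal K_k}$. The estimates are global in the state and uniform on $\Theta_0$, so (9) proves the claim. $\square$

## 5. Examples

Consider the five tank process of [9, Section 5], with the valve positions $\gamma\in(0,1)^3$ as uncertain parameters:

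$$P_\gamma(s)=\begin{bmatrix}\frac{\gamma_1}{s+1}&\frac{1-\gamma_2}{(s+1)^2}&0\\[2pt]\frac{1-\gamma_1}{(s+1)(s+2)}&\frac{2\gamma_2}{s+1}&\frac{2(1-\gamma_3)}{(s+1)(s+2)}\\[2pt]0&0&\frac{2\gamma_3}{s+2}\end{bmatrix},\qquad y_{\rm ref}(t)=(\sin t,1,1).$$

Here $\rho=1$, and

$$\det P_\gamma(s)=\frac{2\gamma_3}{(s+1)^2(s+2)}\left(2\gamma_1\gamma_2-\frac{(1-\gamma_1)(1-\gamma_2)}{(s+1)(s+2)}\right).$$

This never vanishes at $s=\pm i$. It vanishes at $s=0$ exactly when $4\gamma_1\gamma_2=(1-\gamma_1)(1-\gamma_2)$. We let $\Theta$ consist of all other valve positions.

Let $(u_1,u_2,u_3)$ be the constant coefficient of $U_\gamma$, and put $\kappa=(1-\gamma_2)/\gamma_1$. Then

$$u_3=\frac1{\gamma_3},\qquad u_1=-\kappa u_2,\qquad u_2\left(2-\frac\kappa2-\frac{3\kappa\gamma_1}2\right)=2-u_3 .$$

For $\gamma_3\ne1/2$ these equations determine $\gamma_3$, $\kappa$ and $\gamma_1$ smoothly from $u$, so $\gamma\mapsto u$ has rank three. Shifts move $U_\gamma$ but fix its constant coefficient. Hence $m=3$ and $\delta=4$.

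A full internal model has nine states, and the reduced order bound computed in [9] is $2+3+2=7$. By Theorem 3.1, the least order of a nonlinear regulating controller is exactly four, and five states suffice for (a) and (b). These controllers regulate the process on all of $\Theta$. This includes $\gamma=(0.25,0.25,0.45)$, for which the closed loop in [9] is unstable. The same orders suffice if finitely many further integer frequencies are added to the reference, since the determinant has no zeros at $i\omega$ with $\omega\ne0$.

The gap between the two bounds can be arbitrarily large. Let

$$P_\theta(s)=\operatorname{diag}\big((s+\theta)^{-1},\dots,(s+\theta)^{-p}\big),\qquad\theta>0,$$

and let the reference be periodic, with all entries of all $a_k$ nonzero. The powers of $i\omega_k+\theta$ are linearly independent functions of $\theta$, so $\sigma_k=p$ for every $k$. A linear controller needs $pq$ states, while a smooth controller with at most three states achieves (a) and (b).

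Finally, take $p=1$ and $\Theta_0=[1,2]$ in this class. Let the frequencies be integers, with $\omega_1=1$ and $\omega_2=-1$. The map $(\theta,\varphi)\mapsto(i+\theta)a_1e^{i\varphi}$ is a diffeomorphism onto a closed annulus, and $\operatorname{Re}P_\theta(i)>0$. Theorem 4.5 therefore applies with $I=\{1,2\}$ and $D_1=D_2=1$. One oscillator and a static nonlinearity give globally exponentially stable tracking of all $q$ frequencies. This order is minimal, because $\delta=2$ for $\theta\in(1,2)$.

## 6. Conclusions

We have determined the least order of a locally Lipschitz regulator for the classes of Section 2.1 that have at least two effective parameters. It is the dimension of the set of steady-state inputs, whereas the linear bound is the dimension of their span. For these classes a locally stable steady state costs at most one more state, and for $C^1$ controllers this cost is sometimes unavoidable.

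For $m\le1$ our general bounds only place the least order between $\delta$ and $\rho+2$. The controllers of Section 4.1 establish existence, and we give no bounds on their transients or their sensitivity to persistent noise. The least order compatible with global exponential stability, for which Theorem 4.5 gives a conditional upper bound, remains open in general.
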